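# HOW MUCH INDEPENDENCE DOES THE IMPROVED UCB BOUND NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Ortner bounded the regret in $K$-armed stochastic bandits with independent rewards by $const\cdot K\log(T\Delta^2)/\Delta$, where $T$ is the horizon and $\Delta\ge\sqrt{\mathrm e/T}$ is the smallest gap. We study how far the independence assumptions behind this bound can be relaxed. Let $K$ be fixed, $\Delta\le 1/8$ and $T\Delta^2\ge K$. If the rewards are $q$-wise independent for a fixed even $q$, the best guarantee of a deterministic algorithm is of order $(T\Delta^2)^{2/(q+2)}/\Delta$. Such an algorithm can retain the logarithmic bound exactly when $q$ is at least of order $\log(T\Delta^2)$. In contrast, a randomized algorithm retains the bound for every $K$ if the rewards of each arm are merely uncorrelated. For pairwise independent rewards and $T\Delta^2\ge4K^2$, its guarantee is optimal up to a constant even among learners who observe all past rewards. We also give two i.i.d. arms, with pairwise independent rewards, on which the original UCB algorithm has linear regret.

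## 1. INTRODUCTION

A stochastic bandit problem with arms $A=\{1,\dots,K\}$, $K\ge2$, can be described by a *table* of random rewards $r_{i,t}\in[0,1]$, with a row for each arm $i$ and a column for each trial $t=1,2,\dots$. The table is drawn in advance, independently of any random numbers the learner uses. In each trial the learner chooses an arm and sees the corresponding entry. The entries of row $i$ have a common distribution with unknown mean $r_i$. We write $r^*:=\max_i r_i$ and call $\Delta_i:=r^*-r_i$ the *gap* of arm $i$. As in [4], the *regret* after $T$ trials is

$$\sum_{i\in A}\Delta_i\,\mathbb E[N_i], \tag{1}$$

where $N_i$ counts the trials in which arm $i$ is chosen.

For independent rewards, the optimal regret grows logarithmically in $T$, as shown by Lai and Robbins [15]. The UCB algorithm [3] achieves such growth in finite time. It tries every arm once and then, in trial $t$, maximizes the index

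$$\hat r_i+\sqrt{\frac{2\log t}{n_i}}, \tag{2}$$

where $\hat r_i$ is the average of the $n_i$ rewards seen from arm $i$. With an elimination algorithm, Auer and Ortner [4, Theorem 3.1] obtained the sharper guarantee

$$\sum_{i:\Delta_i>0} const\cdot\frac{\log(T\Delta_i^2)}{\Delta_i}, \tag{3}$$

provided that the smallest positive gap $\Delta$ is at least $\sqrt{\mathrm e/T}$. In particular, the regret is at most

$$const\cdot\frac{K\log(T\Delta^2)}{\Delta}. \tag{4}$$

Here and below, $const$ is a positive universal constant that may change between occurrences.

These expressions leave little room for improvement. Mannor and Tsitsiklis [17] proved a lower bound of order $K\log(T\Delta^2/K)/\Delta$, and Lattimore [16] gave nearly matching upper and lower bounds for general gaps. We therefore ask how far the hypotheses can be improved. Two are stated in [4]: the entries of each row are independent, and any two entries from different rows are independent.

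A family of random variables is *$q$-wise independent* if any $q$ of them are independent, with $q=\infty$ meaning full independence. Our results are as follows.

- **Dependence between arms (Section 2).** Read literally, the two hypotheses allow UCB to have linear regret. Nevertheless, for a known horizon, (3) can be attained with i.i.d. rows and no assumption on how the rows are related.
- **Deterministic algorithms (Section 3).** For fixed $K$, $\Delta\le1/8$ and $T\Delta^2\ge K$, we determine the optimal guarantee under $q$-wise independence for every even $q$, up to factors that do not depend on $q$, $T$ or $\Delta$. It is of order $\sqrt T$ for $q=2$. It reaches (4) only when $q$ is at least of order $\log(T\Delta^2)$.
- **Randomized algorithms (Section 4).** If the entries of each row are uncorrelated, (4) can be attained without knowing $T$. For pairwise independent tables, regret of order $K\log(T\Delta^2/(2K))/\Delta$ is unavoidable, even if the learner sees all past rewards and knows the means up to their order.

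All statements concern the quantity (1). For dependent rewards it need not equal $r^*T$ minus the expected collected reward.

### 1.1. Comparison to other models of dependent rewards

Bandits with mixing rewards were studied by Audiffren and Ralaivola [2], who build on [4], and by Grünewälder and Khaleghi [11], who point out that sampling at data-dependent times can bias the estimates. Limited independence is a different kind of assumption. A pairwise independent sequence of $T$ fair bits can be a function of $O(\log T)$ bits, so its dependence need not decay with time. Pairwise independence has been considered for prophet inequalities [9], but we know of no earlier optimal regret rates for bandits under $q$-wise independence.

Randomized algorithms achieve logarithmic regret when the gaps hold conditionally on the past, and they tolerate a limited total corruption of the rewards [12, 21]. Pairwise independence implies neither condition. Closest to our Section 4 is the work of Seldin and Slivkins [20], who obtain polylogarithmic regret for reward sequences in which one arm eventually keeps a cumulative lead. The bound (4) requires a single logarithm and the correct dependence on $\Delta$.

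## 2. WHEN THE ARMS DEPEND ON EACH OTHER

The analysis of UCB in [3] indexes the rewards of an arm by the number of plays. When rewards are indexed by trials, the times at which one arm is sampled depend on the other rows. This is harmless if all entries are jointly independent, but independence of pairs does not suffice.

**Theorem 2.1.** *There are a constant $c>0$ and a table with two rows such that each row is i.i.d., any two entries are independent, and the regret of* UCB *is at least $cT$ for all $T\ge2$.*

The failure is specific to the algorithm. Consider the following variant, which combines playing in blocks (cf. [3, 11]) with confidence widths of the type used in [14, 1, 4]. Initially all indices are infinite. An arm of largest index is played for a block of consecutive trials, and the successive blocks of an arm have lengths $1,2,4,\dots$. After a block of length $n$, the index of the arm becomes the average reward in this block plus $\beta(n):=\sqrt{8\log(T/n)/n}$.

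**Theorem 2.2.** *If each row is i.i.d., then for any joint distribution of the rows and all $\lambda\ge\sqrt{\mathrm e/T}$, the regret of this variant is at most*

$$\sum_{i:\Delta_i\ge\lambda}\frac{1024\log(T\Delta_i^2)}{\Delta_i}+\max_{i:\Delta_i<\lambda}\Delta_iT .$$

*Proof of Theorem 2.1:* Let $\eta,\xi_1,\xi_2,\dots,\zeta_1,\zeta_2,\dots$ be independent fair bits. For a constant $t_0$ chosen below, set

$$r_{2,t}:=\frac{\xi_t}{2},\qquad r_{1,t}:=\begin{cases}\zeta_t,&t\le t_0,\\ \xi_{t-1}\oplus\eta,&t>t_0,\end{cases}$$

where $\oplus$ is addition modulo 2. Both rows are i.i.d., with $r_1=1/2$ and $r_2=1/4$. Each entry of row 1 is independent of all of row 2.

The choice in trial $t$ does not depend on $\xi_t$, and UCB plays each arm infinitely often. Hence, given $\eta$ and the $\zeta_t$, the observed rewards of arm 2 are i.i.d. By the strong law of large numbers there is an $n_0$, not depending on $t_0$, such that with conditional probability at least $1/2$ we have $\hat r_2\in[\frac15,\frac3{10}]$ whenever $n_2\ge n_0$. Let $F$ be the event that this happens and that $\eta=\zeta_1=\dots=\zeta_{t_0}=0$. Then $\mathbb P(F)>0$. We show that on $F$ arm 1 pays 0 whenever it is chosen.

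As long as arm 1 has paid only zeros, it is chosen only if $n_1\le n_2$. Once $n_2\ge n_0$, it is chosen only if also $n_1\le50\log t$. Thus $t/2\le n_2+1\le t$ and $n_1\le n_0+50\log t+1$. Let $G_t$ be the index (2) of arm 2 minus that of arm 1. There is a $t_1$, depending only on $n_0$, such that the following holds for $t\ge t_1$.

**Case (a):** *Arm 2 is chosen and $\xi_t=1$.* Then $\hat r_2$ grows by at least $1/(5t)$. The confidence width of arm 2 is $o(1)$ and drops by $o(1/t)$. The index of arm 1 is at most that of arm 2, so it is bounded and grows by $O(1/(t\log t))$. Hence $G_{t+1}>G_t\ge0$.

**Case (b):** *Arm 2 is chosen and $\xi_t=0$.* Now $\hat r_2$ drops by at most $3/(5t)$, and the same estimates give $G_{t+1}\ge-1/t$.

**Case (c):** *Arm 1 is chosen and pays 0.* Its index is at least $1/5$ and is multiplied by at most $(1-\frac1{2(n_1+1)})(1+\frac1t)$. The index of arm 2 does not drop. Since $n_1=O(\log t)$, we get $G_{t+1}>G_t+1/(t-1)$.

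Put $t_0:=2t_1$. For $t_1$ large enough, the bound on $n_1$ shows that arm 2 is chosen in some trial $s\in[t_1,t_0]$. We claim that after trial $s$, arm 1 is chosen only directly after a trial of type (b), and therefore pays 0. This follows by induction. After type (a) we have $G_{t+1}>0$. A trial $t$ of type (c) was preceded by one of type (b), so $G_t\ge-1/(t-1)$ and again $G_{t+1}>0$.

Consequently $N_2\ge(T-1)/2$ on $F$, and the regret is at least $\mathbb P(F)(T-1)/8$. □

*Proof of Theorem 2.2:* Fix a row and $\varepsilon>0$. We bound the deviations of all windows at once, so that it does not matter how the windows are selected.

The windows of $n$ consecutive trials in $\{1,\dots,T\}$ are covered by at most $T/n$ intervals $(jn,jn+2n]$, each window lying within one interval. If the average of a window deviates from the mean by more than $u$, then some centered partial sum in its interval exceeds $nu/2$ in absolute value. By the maximal form of Hoeffding's inequality [13], this has probability at most $2\mathrm e^{-nu^2/4}$ per interval. So the probability that some window of some length $n\in\{1,2,4,\dots\}$ deviates by more than $\beta(n)+\varepsilon$ is at most

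$$\sum_{n=1,2,4,\dots}\frac{2n}{T}\,\mathrm e^{-n\varepsilon^2/4}\le\frac{16}{T\varepsilon^2}.$$

Let $\Delta_i\ge\lambda$, and apply this with $\varepsilon=\Delta_i/4$ to arm $i$ and to an optimal arm. Except with probability $512/(T\Delta_i^2)$, the index of the optimal arm stays at least $r^*-\varepsilon$, and that of arm $i$ after a block of length $n$ is at most $r_i+2\beta(n)+\varepsilon$. Arm $i$ then receives another block only if $\beta(n)\ge\Delta_i/4$, which forces $n\le128\log(T\Delta_i^2)/\Delta_i^2$. As $1+2+\dots+2n<4n$,

$$\mathbb E[N_i]\le\frac{512\log(T\Delta_i^2)+512}{\Delta_i^2}.$$

The arms with $\Delta_i<\lambda$ account for the last term of the bound. □

## 3. REGRET BOUNDS FOR DETERMINISTIC ALGORITHMS

We now relax the independence within rows. For $q\in\{2,4,6,\dots\}\cup\{\infty\}$ and $x\ge1$, let

$$\varphi_q(x):=\min\big\{p\,x^{2/(p+2)}\ :\ p\text{ even},\ 2\le p\le q\big\}.$$

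This function takes the place of the logarithm in (4). It is nondecreasing, and for $c\ge1$

$$2\le\varphi_q(x)\le2\sqrt x,\qquad \varphi_q(cx)\le\sqrt c\,\varphi_q(x),\qquad \varphi_q(cx)\le2c^{1/3}\varphi_q(x)\ \text{ if }q\ge4. \tag{5}$$

For the last inequality, use $p=4$ on the left when the minimum on the right is attained at $p=2$.

Our lower bound also covers algorithms that use $b$ fair random bits. Deterministic algorithms have $b=0$.

**Theorem 3.1.** *Let $0<\Delta\le1/8$ and $z:=T\Delta^2/(2^bK)\ge1$. Consider any algorithm that uses at most $b$ random bits and may know $T$, $\Delta$ and $q$. Its worst-case regret over all $q$-wise independent $\{0,1\}$-valued tables with one optimal arm and all other gaps in $\{\Delta,2\Delta\}$ is at least*

$$2^{-17}\,\frac{K\,\varphi_q(z)}{\Delta}.$$

For the upper bound we change the elimination algorithm of [4] in two ways, shown in Figure 1. The rounds are longer, and each arm is evaluated only on trials reserved for it in advance.

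> **Input:** The arms $A$, the horizon $T$, and $q$.
>
> **Initialization:** Set $B_0:=A$ and $n_{-1}:=0$. Trial $t$ *belongs* to the arm $i\equiv t \pmod K$.
>
> **For rounds** $m=0,1,\dots,\lfloor\frac12\log_2T\rfloor$**, until trial $T$:**
>
> Set $\tilde\Delta_m:=2^{-m}$ and $n_m:=\lceil2\varphi_q(T\tilde\Delta_m^2)/\tilde\Delta_m^2\rceil$.
>
> **Arm selection:** In each trial $t\in(Kn_{m-1},Kn_m]$, choose the arm that $t$ belongs to if it is in $B_m$. Otherwise choose the first arm of $B_m$.
>
> **Arm elimination:** Let $\hat r_{i,m}$ be the average of row $i$ over the first $n_m$ trials belonging to $i$. Set
> $B_{m+1}:=\{i\in B_m:\ \hat r_{i,m}\ge\max_{j\in B_m}\hat r_{j,m}-\tilde\Delta_m\}$.

FIGURE 1. Elimination with reserved trials.

**Theorem 3.2.** *Let each row be $q$-wise independent, with arbitrary dependence between rows. If $q\ge4$, the regret of the algorithm in Figure 1 is at most*

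$$\frac{480\,K\varphi_q(T\lambda^2)}{\lambda}+\max_{i:\Delta_i<\lambda}\Delta_iT$$

*for all $\lambda\ge1/\sqrt T$. If $q=2$, it is at most $48\,sK\sqrt T$, where $s<K$ is the number of distinct positive gaps.*

**Remark 3.3.** Fix $K$, and let $\Delta\le1/8$ and $T\Delta^2\ge K$. By the two theorems, the best deterministic guarantee for positive gaps of at least $\Delta$ is of order $\varphi_q(T\Delta^2)/\Delta$, uniformly in $q$. For fixed $q$ this is $(T\Delta^2)^{2/(q+2)}/\Delta$. In particular, under pairwise independence it is of order $\sqrt T$ even for constant gaps.

**Remark 3.4.** From $\mathrm e^u\ge u^2/2$ we get $\varphi_q(x)\ge(\log x)^2/(q+2)$. Conversely, $\varphi_q(x)\le2\mathrm e\lceil\log x\rceil$ if $x\ge\mathrm e$ and $q\ge2\lceil\log x\rceil$. In the setting of Remark 3.3, independence of order $\log(T\Delta^2)$ is thus necessary and sufficient for a deterministic algorithm to guarantee (4).

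**Remark 3.5.** For $q=2$ the lower bound is of order $\sqrt{KT/2^b}$. For fixed $K$ and $\Delta$, regret $O(\log T)$ therefore requires $b\ge\log_2T-2\log_2\log T-O(1)$ random bits.

The classical change of measure [15] shows that an algorithm which explores little is misled with a probability that is exponentially small in the amount of exploration. The next lemma turns this into a polynomially small probability. The duality in its proof is standard [7], and duality was combined with hypercontractivity by Austrin and Håstad [5]. The case where $E$ is a single point was studied in [19].

**Lemma 3.6.** *Let $U$ be the uniform distribution on $\{0,1\}^T$, and let $U(E)\ge\mathrm e^{-x}$ with $x\ge q$. Then there is a distribution $P$ on $\{0,1\}^T$ whose coordinates are $q$-wise independent fair bits and for which*

$$P(E)\ge\Big(\frac{q}{\mathrm e^4x}\Big)^{q/2}.$$

*Proof:* A distribution $P$ is admissible exactly if it gives every polynomial of degree at most $q$ the same expectation as $U$. By linear programming duality, the largest possible $P(E)$ is the minimum of $\mathbb E_U[f]$ over all such polynomials with $f\ge\mathbb 1_E$.

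For polynomials of degree at most $q$ and norms with respect to $U$, hypercontractivity gives $\|f\|_p\le(p-1)^{q/2}\|f\|_2$ for $p\ge2$, as well as $\|f\|_2\le\mathrm e^q\|f\|_1$ [18, Theorems 9.21 and 9.22]. With $p:=1+x/q$ and $f\ge\mathbb 1_E$,

$$\mathrm e^{-q}\le U(E)^{1/p}\le\|f\|_p\le(x/q)^{q/2}\,\mathrm e^q\,\mathbb E_U[f].\qquad□$$

*Proof of Theorem 3.1:* Write the worst-case regret as $K\rho/\Delta$. If $\rho>T\Delta^2/16$, then $\rho>z/8\ge\varphi_q(z)/16$ and we are done. So assume $\rho\le T\Delta^2/16$.

Start with a fully independent Bernoulli table in which arm 1 has mean $\frac12-\Delta$ and all other arms have mean $\frac12-2\Delta$. Some arm $i\ne1$ satisfies $\mathbb E[N_i]\le2\rho/\Delta^2$. Let $Q$ be the distribution of the first $T$ entries of row $i$, let $y$ collect the first $T$ entries of all other rows, and let $\omega$ be the string of random bits. By Markov's inequality there is a set $\mathcal Y$ of probability at least $1/2$ such that each $y\in\mathcal Y$ has a string $\omega_y$ with

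$$\mathbb E[N_i\mid y,\omega_y]\le4\rho/\Delta^2\le T/4 .$$

Fix $y\in\mathcal Y$ and $\omega=\omega_y$. The run of the algorithm is then a function of row $i$. Let $E_y\subseteq\{0,1\}^T$ be the set of rows for which $N_i\le T/2$, so that $Q(E_y)\ge1/2$. Write $\mathrm{kl}$ for the divergence between Bernoulli distributions. The chain rule and the data processing inequality (see [10]) give

$$\mathrm{kl}\big(Q(E_y),U(E_y)\big)\le\frac{4\rho}{\Delta^2}\,\mathrm{kl}\big(\tfrac12-2\Delta,\tfrac12\big)\le64\rho. \tag{6}$$

Since $\mathrm{kl}(\alpha,\alpha')\ge\alpha\log(1/\alpha')-\log2$, it follows that $U(E_y)\ge\mathrm e^{-x}$ for $x:=128\rho+2$.

Suppose now that for every $y\in\mathcal Y$ we have a distribution $P_y$ of $q$-wise independent fair bits with $P_y(E_y)\ge\delta$. Build a second table as follows. Draw $y$ as before. Then draw row $i$ from $P_y$ if $y\in\mathcal Y$, and from $U$ otherwise.

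Given $y$, any $q$ entries of row $i$ are independent fair bits, so the whole table is $q$-wise independent. Arm $i$ is now optimal, and the other gaps are $\Delta$ or $2\Delta$. With probability at least $\frac12 2^{-b}\delta$ we have $y\in\mathcal Y$, $\omega=\omega_y$ and $N_i\le T/2$. The regret is therefore at least $2^{-b}\delta\,T\Delta/4$, which means

$$\rho\ge z\delta/4. \tag{7}$$

This first shows $\rho>1/512$. Otherwise (6) and Pinsker's inequality would give $U(E_y)\ge1/4$, and (7) with $P_y=U$ would give $\rho\ge1/16$. Hence $x\le1152\rho$. Also, (7) implies $x\ge z\delta$. We distinguish two cases.

**Case (a):** *$x\ge q$.* By Lemma 3.6 we may take $\delta=(q/(\mathrm e^4x))^{q/2}$. Solving $x\ge z\delta$ for $x$ and using $q^{2/(q+2)}\le2$, we obtain

$$x\ge\mathrm e^{-4}q^{q/(q+2)}z^{2/(q+2)}\ge\frac{\varphi_q(z)}{2\mathrm e^4}.$$

**Case (b):** *$x<q$.* Take $P_y=U$ and $\delta=\mathrm e^{-x}$. Then $z\le x\mathrm e^x\le\mathrm e^{2x}$. The smallest even $p\ge x$ satisfies $p\le\min\{q,2x\}$, so $\varphi_q(z)\le p\,z^{2/(p+2)}\le2\mathrm e^4x$.

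In both cases $\rho\ge\varphi_q(z)/(2304\,\mathrm e^4)\ge2^{-17}\varphi_q(z)$. □

*Proof of Theorem 3.2:* By (5) the $n_m$ are nondecreasing and the last one exceeds $T$, so the algorithm is well defined. We use $\hat r_{i,m}$ for all $i\in A$, whether or not the entries are observed. It is an average over a deterministic set of trials.

We apply the usual moment bound for limited independence (cf. [6]). For even $p\le q$, the $p$-th central moment of a sum of $n$ entries of a row is the same as for independent entries. Integrating Hoeffding's inequality bounds it by $2(p/2)!\,(n/2)^{p/2}\le(pn/2)^{p/2}$. Let $x_m:=T\tilde\Delta_m^2$, and let $p$ attain the minimum in $\varphi_q(x_m)$. Then

$$\mathbb P\Big\{|\hat r_{i,m}-r_i|>\frac{\tilde\Delta_m}2\Big\}\le\Big(\frac{2p}{n_m\tilde\Delta_m^2}\Big)^{p/2}\le x_m^{-p/(p+2)}\le\frac{\varphi_q(x_m)}{2x_m}. \tag{8}$$

Call round $m$ *good* if this deviation occurs for no arm. If all rounds before $m$ are good, then $B_m$ contains the optimal arms and only arms with gap at most $4\tilde\Delta_m$.

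Let $g_m$ be the largest gap in $[\lambda,4\tilde\Delta_m]$, or 0 if there is none. We count only the regret from arms with $\Delta_i\ge\lambda$. If all earlier rounds are good, round $m$ contributes at most $Kn_mg_m$. If $m$ is the first round that is not good, all later trials together contribute at most $Tg_m$. By (8), the expected total is at most

$$\sum_mg_m\Big(Kn_m+TK\,\frac{\varphi_q(x_m)}{2x_m}\Big)\le3K\sum_m\frac{g_m\,\varphi_q(x_m)}{\tilde\Delta_m^2}. \tag{9}$$

Let $q\ge4$. Only rounds with $v_m:=4\tilde\Delta_m/\lambda\ge1$ contribute. For these, $g_m/\tilde\Delta_m^2\le16/(v_m\lambda)$, and $\varphi_q(x_m)\le2v_m^{2/3}\varphi_q(T\lambda^2)$ by (5). The sum of $v_m^{-1/3}$ over these rounds is at most 5, so (9) is at most $480K\varphi_q(T\lambda^2)/\lambda$.

For $q=2$, let $\lambda$ be the smallest positive gap. The right side of (9) equals $6K\sqrt T\sum_mg_m/\tilde\Delta_m$. Each value $g$ of a gap adds at most $\sum_{m:\tilde\Delta_m\ge g/4}g/\tilde\Delta_m\le8$ to this sum. □

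## 4. WHEN THE LEARNER MAY RANDOMIZE

In this section the entries of each row are only assumed to be uncorrelated, and the rows may depend on each other arbitrarily. We write $y_+:=\max\{y,0\}$.

### 4.1. Algorithm

A row may now look misleading throughout the first $t$ trials with probability of order $1/(t\Delta^2)$. The algorithm in Figure 2 therefore never eliminates an arm. It works in periods of doubling length, with a leader $k_\ell$ and a cautious estimate $\theta_\ell$ of the leader's mean.

Each arm has a *deficit* $Z_i$, an importance-weighted estimate of how far the arm has fallen behind these thresholds. Arms are probed at random times, at a rate that decays with the square of the deficit. An arm that clears its deficit is compared with the leader in the next period. Importance weighting with inverse-square rates is borrowed from [1, 21], and random sampling within growing periods from [12].

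> **Input:** The arms $A$.
>
> **Initialization:** Set $k_0:=1$, $C_0:=\{1\}$, $\theta_0:=0$, and $Z_i:=0$ for all $i$.
>
> **For periods** $\ell=0,1,2,\dots$ **of $Kn_\ell$ trials, where $n_\ell:=2^\ell$:**
>
> **Arm selection:** In trial $t$, let $u_i:=\big(1+(Z_i)_+^2/(100n_\ell)\big)^{-1}$. Draw $J_t$ uniformly from $A$, and declare it *probed* with probability $u_{J_t}$. Choose $J_t$ if it is probed or lies in $C_\ell$. Otherwise choose $k_\ell$. Then set, for every arm $i$,
> $$Z_i:=Z_i-\frac{1-\theta_\ell}K+\mathbb 1\{i\text{ is probed}\}\,\frac{1-r_{i,t}}{u_i}.$$
>
> **Comparison:** At the end of the period, let $\hat r_{i,\ell}:=\min\{1,\frac1{n_\ell}\sum_{t:J_t=i}r_{i,t}\}$ for $i\in C_\ell$, summing over the period. Let $k_{\ell+1}\in C_\ell$ maximize $\hat r_{i,\ell}$. With $\kappa_\ell:=\sqrt{3\log K/n_\ell}$, set $\theta_{\ell+1}:=(\hat r_{k_{\ell+1},\ell}-\kappa_\ell)_+$.
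>
> **Reset:** Set $C_{\ell+1}:=\{k_{\ell+1}\}\cup\{i:Z_i\le0\}$. Then replace each $Z_i$ by $(Z_i)_+$.

FIGURE 2. The randomized algorithm.

**Theorem 4.1.** *If the entries of each row are uncorrelated, then for all $T$ and all $\lambda\ge\sqrt{\mathrm e/T}$ the regret of the algorithm in Figure 2 is at most*

$$const\cdot\frac{K\log(T\lambda^2)}{\lambda}+\max_{i:\Delta_i<\lambda}\Delta_iT .$$

**Remark 4.2.** The choice $\lambda=\Delta$ gives (4). The choice $\lambda=2\sqrt{K\log K/T}$ gives regret at most $const\cdot\sqrt{KT\log K}$, which is the order obtained for independent rewards in [4, Remark 3.3].

### 4.2. Analysis

*Proof of Theorem 4.1:* Let $\|X\|:=\mathbb E[X^2]^{1/2}$, and let $*$ be an optimal arm. In a trial $t$ of period $\ell$, the deficit $Z_i$ changes by

$$\frac{\theta_\ell-r_i}K-\frac{r_{i,t}-r_i}K+\mu_t,\qquad \mu_t:=(1-r_{i,t})\Big(\frac{\mathbb 1\{i\text{ is probed}\}}{u_i}-\frac1K\Big). \tag{10}$$

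Let $\mathbb E_t$ denote expectation given the whole table and the learner's random numbers before trial $t$. Then

$$\mu_t\ge-\frac12,\qquad\mathbb E_t[\mu_t]=0,\qquad\mathbb E_t[\mu_t^2]\le\frac1K\Big(1+\frac{(Z_i)_+^2}{100n_\ell}\Big). \tag{11}$$

Once an arm and a starting time are fixed, $W(s)$ and $M(s)$ denote the sums of $(r_{i,t}-r_i)/K$ and of $\mu_t$ over the next $s$ trials. Thus $M$ is a martingale. The process $W$ depends on the table only, and $\|W(s)\|^2\le s/(4K^2)$.

**Step 1: The estimates.** Define $\hat r_{i,\ell}$ for all $i\in A$ by the formula in Figure 2, and let $\bar r_{i,\ell}$ be the average of row $i$ over period $\ell$. Given the table, $\sum_{t:J_t=i}r_{i,t}$ is a sum of independent $[0,1]$-valued variables, with mean $n_\ell\bar r_{i,\ell}$ and variance at most $n_\ell$. As $|\hat r_{i,\ell}-\bar r_{i,\ell}|\le1$, Bernstein's inequality gives $\mathbb P\{|\hat r_{i,\ell}-\bar r_{i,\ell}|>y\}\le2\mathrm e^{-n_\ell y^2/3}$ for all $y\ge0$. Hence

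$$\mathbb P\Big\{\max_i|\hat r_{i,\ell}-\bar r_{i,\ell}|>\kappa_\ell+y\Big\}\le2\mathrm e^{-n_\ell y^2/3}.$$

Moreover, $\sum_i\mathbb E[(\bar r_{i,\ell}-r_i)^2]\le1/(4n_\ell)$. So $\epsilon_\ell:=(\max_i|\hat r_{i,\ell}-r_i|-\kappa_\ell)_+$ satisfies $\|\epsilon_\ell\|\le(\sqrt6+\frac12)/\sqrt{n_\ell}\le3/\sqrt{n_\ell}$. With $\epsilon_{-1}:=0$, the comparison step yields

$$\Delta_{k_{\ell+1}}\le\min_{j\in C_\ell}\Delta_j+2(\kappa_\ell+\epsilon_\ell),\qquad \theta_\ell\le r_{k_\ell}+\epsilon_{\ell-1},\qquad\theta_{\ell+1}\ge r_{k_{\ell+1}}-2\kappa_\ell-\epsilon_\ell. \tag{12}$$

**Step 2: The leader is nearly optimal.** Let $n:=n_\ell$, and let $Z(s)$, $0\le s\le Kn$, be the deficit of $*$ after $s$ trials of period $\ell$, before the reset. By (10),

$$Z(s)=Z(0)+\frac sK(\theta_\ell-r^*)-W(s)+M(s). \tag{13}$$

Put $z_\ell:=\max_s\|Z(s)_+\|$ and $z_{-1}:=0$. These numbers are finite, since in each trial the deficits have a deterministic bound. By (11), $\|M(s)\|\le\sqrt n+z_\ell/10$. By (12), the second term in (13) is at most $n\epsilon_{\ell-1}$, whose norm is at most $3\sqrt{2n}$. Therefore

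$$z_\ell\le z_{\ell-1}+6\sqrt{n_\ell}+z_\ell/10,$$

and induction gives $z_\ell\le32\sqrt{n_\ell}$. It follows that $\gamma_\ell:=(Z(0)+|W(Kn)|+|M(Kn)|)/n$ satisfies $\|\gamma_\ell\|\le37/\sqrt{n_\ell}$.

If $*\notin C_{\ell+1}$, then $Z(Kn)>0$. In this case (13) gives $r^*-\theta_\ell<\gamma_\ell$, and (12) gives $\Delta_{k_\ell}\le\gamma_\ell+\epsilon_{\ell-1}$. Since $k_\ell\in C_\ell$ and $k_{\ell+1}\in C_{\ell+1}$, two applications of (12) show

$$\Delta_{k_{\ell+2}}\le\gamma_\ell+\epsilon_{\ell-1}+2(\kappa_\ell+\epsilon_\ell)+2(\kappa_{\ell+1}+\epsilon_{\ell+1}).$$

If $*\in C_{\ell+1}$, this follows from (12) directly. Now use the last inequality of (12) and $2\kappa_\ell+4\kappa_{\ell+1}\le10\kappa_{\ell+2}$. We obtain random variables $h_\ell\ge0$, with $h_0=h_1=1$, such that for all $\ell$

$$\max\{\Delta_{k_\ell},\,r^*-\theta_\ell\}\le10\kappa_\ell+h_\ell,\qquad\mathbb E[h_\ell^2]\le\frac{const}{n_\ell}. \tag{14}$$

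**Step 3: Poor arms are rarely probed.** Let $\ell\ge1$, $n:=n_\ell$ and $\Delta_i>60\kappa_\ell$. We claim that in every trial of period $\ell$

$$\mathbb E[u_i]\le\frac{const}{n\Delta_i^2}. \tag{15}$$

Let $F$ be the event that $\theta_{\ell-1}$ and $\theta_\ell$ are both at least $r_i+\Delta_i/2$. Since $10\kappa_{\ell-1}\le\Delta_i/4$, (14) and Markov's inequality show that $F$ fails with probability at most $const/(n\Delta_i^2)$. It remains to bound $\mathbb E[u_i\mathbb 1_F]$.

Count trials from the start of period $\ell-1$. For $0\le s<S:=3Kn/2$, let $Z(s)$ be the deficit of arm $i$ used in the $(s+1)$-th of these trials. Put

$$D(s):=Z(s)+W(s)-M(s),\qquad d:=n\Delta_i/4,$$

$$Y(s):=\max\{d,D(0),\dots,D(s)\}+M(s).$$

Then we always have

$$Y(0)\ge d,\qquad Y(s+1)-Y(s)\ge M(s+1)-M(s),\qquad Y(s)\ge Z(s)+W(s). \tag{16}$$

We have $D(0)\ge0$, and the reset can only increase $D$. On $F$, by (10), $D$ grows by at least $\Delta_i/(2K)$ per trial. So on $F$ the last relation in (16) is an equality for $s\ge Kn/2$, that is, throughout period $\ell$.

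We show that $Y$ is unlikely to be small, using a potential whose scale depends on the table. Let

$$w^2:=n+\frac1{Kn}\sum_{s<S}W(s)^2,\qquad f(y):=\frac1{w^2+y_+^2}.$$

The function $f$ is nonincreasing, has a Lipschitz derivative, and satisfies $f''\le6f^2$ away from 0. Also $f(y-\frac12)\le2f(y)$. By Taylor's formula,

$$f(y+\mu)\le f(y)+f'(y)\mu+12f(y)^2\mu^2\qquad\text{for }\mu\ge-\tfrac12 .$$

If $t$ is the $(s+1)$-th trial, then (11) and (16) give $\mathbb E_t[\mu_t^2]\le(n+Y(s)_+^2+W(s)^2)/(Kn)$. Therefore

$$\mathbb E_t\big[f(Y(s+1))\big]\le f(Y(s))\Big(1+\frac{12}{Kn}\Big(1+\frac{W(s)^2}{w^2}\Big)\Big).$$

The factors in parentheses are determined by the table, and by the choice of $w$ their product is at most $\mathrm e^{30}$. So, given the table, $f(Y(s))$ has expectation at most $\mathrm e^{30}/d^2$.

On $F$ and in period $\ell$ we have $Y(s)_+^2\le2Z(s)_+^2+2W(s)^2$. Together with $u_i\le1$ and $u_iZ(s)_+^2\le100n$, this gives

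$$u_i\le\big(w^2+2W(s)^2+200n\big)\,f(Y(s)).$$

The first factor depends on the table only and has expectation at most $const\cdot n$. Hence $\mathbb E[u_i\mathbb 1_F]\le const\cdot n/d^2$, which proves (15).

An arm $i\ne k_\ell$ is chosen only if it is probed, or if $J_t=i$ and $i\in C_\ell$. In the second case $u_i=1$ in the first trial of the period, so (15) also bounds $\mathbb P\{i\in C_\ell\setminus\{k_\ell\}\}$. The expected number of trials of period $\ell$ in which $i$ is chosen without being the leader is thus at most $const/\Delta_i^2$. For every arm, regardless of its gap, this number is also at most $n_\ell$.

**Step 4: Summing over periods.** We may assume $\lambda\le1$, and we count only the regret from arms with $\Delta_i\ge\lambda$. Period 0 contributes at most $K$. A period $\ell\ge1$ that starts by trial $T$ has $n_\ell\le2T/K$. Note also that $n_\ell\kappa_\ell^2\ge1$.

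*Case (a): $60\kappa_\ell<\lambda$.* If $\Delta_{k_\ell}\ge\lambda$, then (14) gives $\Delta_{k_\ell}\le2h_\ell$, and hence $\Delta_{k_\ell}\le4h_\ell^2/\lambda$. So the leader contributes at most $const\cdot K/\lambda$. By Step 3, the same holds for the other arms together. These periods have $1/\lambda^2<n_\ell\le T$, so there are at most $1+\log_2(T\lambda^2)$ of them.

*Case (b): $60\kappa_\ell\ge\lambda$.* By (14), the leader contributes at most $const\cdot Kn_\ell\kappa_\ell$. Any other arm contributes at most $60n_\ell\kappa_\ell$ if $\Delta_i\le60\kappa_\ell$, and at most $const/\Delta_i\le const\cdot n_\ell\kappa_\ell$ otherwise. The terms $Kn_\ell\kappa_\ell=K\sqrt{3n_\ell\log K}$ grow geometrically, and $n_\ell\le\min\{2T/K,\ const\cdot\log K/\lambda^2\}$. With $x:=T\lambda^2\ge\mathrm e$, the total is at most

$$const\cdot\frac K\lambda\,\min\Big\{\sqrt{\frac{x\log K}K},\ \log K\Big\}.$$

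The minimum is at most $2\log x$ if $x\ge\sqrt K$, and at most 1 otherwise. Adding the two cases completes the proof. □

### 4.3. A lower bound with full information

With independent rewards, a learner who knows $r^*$ and $\Delta$ can keep the regret bounded in $T$ [8]. Under pairwise independence this is impossible, even when no exploration is needed.

**Theorem 4.3.** *Let $0<\Delta\le1/2$. There are pairwise independent $\{0,1\}$-valued tables $\mathcal T_1,\dots,\mathcal T_K$, where in $\mathcal T_i$ arm $i$ has mean $\frac12+\Delta$ and all other arms have mean $\frac12$, with the following property. For every $T$ and every randomized learner, even one who knows these $K$ distributions and sees the whole column after each trial, the regret on one of the tables is at least*

$$\frac{K}{1024\,\Delta}\,\log\frac{T\Delta^2}{2K}.$$

*Proof:* We first construct pairwise independent fair bits that may imitate the optimal arm for a long time. Let $\tau$ be a nonnegative random integer with $\mathbb P\{\tau\ge t\}=\min\{1,1/(32\Delta^2t)\}$ for $t\ge1$, and let $\sigma$ be an independent fair sign. Given $\sigma$ and $\tau$, let $X_1,X_2,\dots$ be independent signs, with mean $2\Delta\sigma$ for $t\le\tau$ and mean 0 afterwards. Then $\mathbb E[X_t]=0$, and for $s\ne t$

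$$0\le H_{st}:=\mathbb E[X_sX_t]\le\frac1{8\max\{s,t\}}.$$

To cancel these correlations, let $V_1,V_2,\dots$ be jointly Gaussian with mean 0, variance 1 and covariances $-\sin(\pi H_{st}/2)$. Such variables exist. Indeed, $\sum_s s^{-1/2}/\max\{s,t\}\le4t^{-1/2}$, so by Schur's test the off-diagonal part of the proposed covariance matrix has norm at most $\pi/4<1$. The signs $X'_t:=\operatorname{sign}V_t$ are fair, and

$$\mathbb E[X'_sX'_t]=\tfrac2\pi\arcsin\mathbb E[V_sV_t]=-H_{st}.$$

Choose one of the sequences $X$ and $X'$ by a fair coin, and map $-1$ to 0. The resulting bits are fair and uncorrelated, and hence pairwise independent. Call their distribution $\nu$. In $\mathcal T_i$ the rows are independent, row $i$ is i.i.d. Bernoulli with mean $\frac12+\Delta$, and all other rows have distribution $\nu$.

Let $i$ be uniform on $A$, and fix $t\ge K/\Delta^2$. Call a row $j\ne i$ a *decoy* if it uses the sequence $X$ with $\sigma=1$ and $\tau\ge t$. The rows $j\ne i$ are decoys independently, each with probability $\alpha:=1/(128\Delta^2t)$. The first $t$ entries of a decoy are distributed exactly like those of row $i$. Hence, given the set consisting of $i$ and the decoys, $i$ is uniform on this set and independent of the first $t$ columns. The learner therefore chooses a suboptimal arm in trial $t$ with probability at least

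$$\frac{1-(1-\alpha)^{K-1}}2\ge\frac{(K-1)\alpha}4\ge\frac K{1024\,\Delta^2t}.$$

Multiplying by $\Delta$ and summing over $\lceil K/\Delta^2\rceil\le t\le T$ gives the claimed bound for the average over $i$. □

## 5. CONCLUSION

How far the independence assumptions of [4] can be weakened depends on whether the learner randomizes. For a fixed number of arms, a deterministic learner needs independence of order $\log(T\Delta^2)$ to guarantee (4), and Section 3 gives the regret for every smaller even order. A randomized learner needs only uncorrelated rewards within each arm.

Two questions about many arms remain open. First, the upper and lower bounds of Section 3 differ in their dependence on $K$. For $q\ge4$ the arguments of $\varphi_q$ differ by a factor $K$, just as the arguments of the logarithm do in (4) and in the lower bound of [17]. Second, we obtained the finer sum (3) only for i.i.d. rows. We do not know whether it can be attained when the entries of each row are merely uncorrelated.
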